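# A Short Proof of Non Null-Controllability for the Grushin-Like Heat Equation on 2D-Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Vanlaere's theorem on the lack of null-controllability of the heat equation on almost-Riemannian surfaces. We assume that the control zone avoids a coordinate rectangle crossing the singular set. In this rectangle the structure is generated by $\partial_x$ and $q(x)r(y)\partial_y$ and the measure is $h(x)\,dx\,dy$, with smooth coefficients, $h,r>0$, and $q$ vanishing only at $0$, to finite order $\gamma$. If $\gamma=1$, the minimal control time is at least the Agmon distance from the singular set to the vertical sides of the rectangle, divided by $q'(0)$. If $\gamma>1$, it is infinite. This contains both parts of the original theorem, and removes the restrictions $\gamma=1$ and $r\equiv1$ from its local part. The main tools are a contraction mapping, an energy identity and a rotation of contour.

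## 1 Introduction

On a compact connected Riemannian manifold, the heat equation can be driven to zero from any nonempty open set in any positive time. For degenerate operators this can fail, as Beauchard, Cannarsa and Guglielmi showed for the Grushin operator [1]. Vanlaere [17] extended the obstruction to the equation
$$(\partial_t-\Delta)f=\mathbf 1_\omega u,$$
where $\Delta$ is a sub-Laplacian on a surface and is locally of Grushin type. The purpose of this paper is to give an elementary proof of his theorem.

### 1.1 The sub-Riemannian setting

Let $\mathcal M$ be a smooth almost-Riemannian surface, possibly with boundary, with a smooth positive measure $\mu$ and horizontal gradient $\nabla$. The sub-Laplacian $\Delta=\operatorname{div}_\mu\nabla$ is realized in $L^2(\mathcal M,\mu)$ as the Friedrichs extension from $C_c^\infty(\operatorname{Int}\mathcal M)$. Let $\omega\subset\mathcal M$ be open.

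All our assumptions concern a single chart.

**A1.** An open set $\Omega\subset\operatorname{Int}\mathcal M$, disjoint from $\omega$, is identified by coordinates $(x,y)$ with $I\times J$. Here $I=(-L_-,L_+)$ with $L_\pm>0$, and $J$ is a nonempty open interval.

**A2.** In $\Omega$, the structure has the orthonormal frame $\partial_x,\ q(x)r(y)\partial_y$, with $q,r$ smooth and $r>0$. For some integer $\gamma\ge1$,
$$q(0)=\dots=q^{(\gamma-1)}(0)=0,\qquad q^{(\gamma)}(0)>0,\qquad q(x)\neq0\ \text{ for }x\ne0 .$$

**A3.** In $\Omega$, we have $\mu=h(x)\,dx\,dy$, with $h$ smooth and positive.

In these coordinates,
$$\Delta=\frac1{h}\,\partial_x(h\,\partial_x)+q(x)^2\,\partial_y(r^2\partial_y).\tag{1}$$

### 1.2 The control problem and main result

Consider the system
$$\partial_tf-\Delta f=\mathbf 1_\omega u\ \text{ in }(0,T)\times\mathcal M,\qquad f|_{\partial\mathcal M}=0,\qquad f(0)=f_0 .\tag{2}$$
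For $f_0\in L^2(\mathcal M)$ and $u\in L^2((0,T)\times\mathcal M)$, the standard variational theory gives a unique solution, and
$$f\in C([0,T];L^2(\mathcal M)),\qquad |\nabla f|\in L^2((0,T)\times\mathcal M).\tag{3}$$
The system is *null-controllable in time $T$* if for every $f_0$ some $u$ gives $f(T)=0$. We write $T(\omega)\in[0,\infty]$ for the infimum of such times. Define
$$d_{\rm agm}(x)=\Big|\int_0^x|q(s)|\,ds\Big|,\qquad D=\min\{d_{\rm agm}(-L_-),\,d_{\rm agm}(L_+)\}>0 .$$

**Theorem 1.1.** *Assume A1–A3. Then (2) is not null-controllable in any time $T>0$ such that $q'(0)\,T<D$. In particular,*
$$T(\omega)\ge \frac{D}{q'(0)}\quad\text{if }\gamma=1,\qquad\qquad T(\omega)=\infty\quad\text{if }\gamma>1 .$$

In [17], the surface has a singular curve $\mathcal Z$, and two situations are considered:

- **H1-loc:** some point of $\mathcal Z$ lies outside $\overline\omega$.
- **H1-glob:** $\omega$ is at positive distance from $\mathcal Z$.

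The geometric hypotheses of that paper provide an open set $\mathcal U\simeq(-L,L)\times\Omega_y$ disjoint from $\omega$, where $\Omega_y$ is an interval, a circle or a line. It is a neighborhood of the point in the first situation, and of $\mathcal Z$ in the second. The hypotheses H2–H3 of [17] require A2–A3 to hold on $\mathcal U$.

**Corollary 1.2** ([17, Theorem 1.5]). *In the setting of [17], the following holds for every $L$ for which such a set $\mathcal U$ exists.*

*(i) Under H1-loc, if $\gamma=1$ and $r\equiv1$, then*
$$T(\omega)\ge\frac1{q'(0)}\min\{d_{\rm agm}(-L),\,d_{\rm agm}(L)\}.$$

*(ii) Under H1-glob, the same bound holds if $\gamma=1$, and $T(\omega)=\infty$ if $\gamma>1$.*

### 1.3 State of the art

For $\partial_x^2+|x|^{2\gamma}\partial_y^2$ controlled from a vertical strip away from $\{x=0\}$, the negative results of [1] compare the dissipation of one Fourier mode with its concentration near $x=0$. Sharp times were then obtained in [3, 2], and the Grushin sphere was treated in [16].

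A single mode no longer suffices when $\omega$ meets the singular set. Koenig [10] overcame this by using holomorphic dependence on the frequency. His method was developed by Duprez and Koenig [7] and, for general $q$ with $\gamma=1$, by Dardé, Koenig and Royer [6].

The proof of Corollary 1.2(i) in [17] rests on these works. It uses non-self-adjoint resolvent estimates, spectral projections, complex Agmon estimates, Koenig's estimate for operators acting on polynomials, and Runge's theorem. Part (ii) has a separate proof. The passage from the manifold to a rectangle uses subelliptic estimates, maximal regularity, and a study of $\partial\mathcal U\cap\partial\mathcal M$. None of these tools is used below.

For the model operators on $\mathbb R^2$, controllability from the complement of a horizontal strip was disproved by Lissy [14] for $\gamma=1$, and by Huang, Wang and Yu [9, Proposition 1.3] for $\gamma>1$. The latter adapt the coherent states of [11].

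Boulard, Hayat and Trélat [4] treat non-separated coefficients on closed surfaces, assuming analyticity near a whole singular circle. At step two, they compute the minimal time for sufficiently thin collars, using Runge approximation for the lower bound. At higher step, they show that $T(\omega)=\infty$ when $\omega$ is at positive distance from the circle, and there a tangential Gevrey condition is enough. Their results and Theorem 1.1 do not contain each other.

Theorem 1.1 also covers two cases left open in [17]: H1-loc with non-constant $r$ (Remark 4.4 there), and H1-loc with $\gamma>1$ (Section 6 there). To our knowledge they are new under A1–A3.

Several ideas below are borrowed.

- Complex frequencies and contour deformation were brought to this subject by Koenig [10, 11].
- Section 3.1 starts from the first WKB term (see [8]) and corrects it by an integral equation, as in Liouville–Green theory [15].
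- Section 3.2 uses the Davies–Gaffney weighted energy identity [12]. Evolving a concentrated state of low energy and applying a weighted energy estimate is also the scheme of [4, Theorem B].
- Section 4 uses a variant of Lindelöf's summation factor [13], and the wave-equation functional calculus of Cheeger, Gromov and Taylor [5].

### 1.4 Structure of the paper

Section 2 states the Euclidean result behind Theorem 1.1 and explains it on the model case. Section 3 constructs solutions with a given frequency in $y$, and Section 4 superposes them. Section 5 returns to the manifold. Section 6 gives examples and comments.

## 2 Sketch of proofs

Write $\kappa=q'(0)$ and $\phi=d_{\rm agm}$, so that $\kappa=0$ exactly when $\gamma>1$. Fix $T>0$ with $\kappa T<D$.

We shrink $I$ and $J$ to relatively compact subintervals, keeping the inequality $\kappa T<D$. From now on, $I$ and $J$ are therefore bounded, and A2–A3 hold on $\overline I\times\overline J$. In particular $\phi\in C^1(\overline I)$, and on $\overline I$
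$$\phi'^2=q^2,\qquad |q(x)|\asymp|x|^\gamma,\qquad \phi(x)\asymp|x|^{\gamma+1},\tag{4}$$
where $\asymp$ denotes two-sided bounds with positive constants. The space $L^2(\Omega)$ is taken with respect to $\mu$.

**Theorem 2.1.** *Under these assumptions, there are a compact set $K\subset\Omega$ and real functions $g_k\in C([0,T];L^2(\Omega))\cap C^\infty((0,T)\times\Omega)$, solving $\partial_tg_k=\Delta g_k$ in $(0,T)\times\Omega$, such that*
$$\sup_k\ \sup_{0\le t\le T}\|g_k(t)\|_{L^2(\Omega\setminus K)}<\infty,\qquad \|g_k(T)\|_{L^2(K)}\to\infty .$$

No boundary condition is imposed on $g_k$. An integration by parts will show that such a sequence rules out null-controllability, whatever $\mathcal M$ looks like outside $\Omega$.

To see where $g_k$ comes from, take $q(x)=x$ and $h=r=1$. For $T<\tau<D$, $\beta>1$ and $\varepsilon>0$, the function
$$\int_0^\infty e^{\xi(\tau-t-x^2/2+iy)}\,e^{-\varepsilon\xi^\beta}\,d\xi$$
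solves the equation. Let $\varepsilon\to0$. The integral blows up at $(t,x,y)=(T,0,0)$, and it stays bounded where $x^2/2\ge\tau'>\tau$. It also stays bounded where $|y|\ge\delta>0$, provided $\beta$ is close to $1$: the path of integration can then be turned towards the imaginary axis until the decay of $e^{i\xi y}$ beats the growth of $e^{\tau\xi}$.

In general we need a substitute for $e^{-\xi(t+x^2/2)}$ that is holomorphic in a sector. For $\gamma=1$ the sector must be almost a half-plane, since $\tau$ may be close to $D$ while $J$ is short. For $\gamma>1$, any $\tau>0$ will do, and the half-angle $\pi/4$ is enough.

## 3 Analysis of the Fourier components

Let $H=L^2(I,h\,dx;\mathbb C)$, with norm $\|\cdot\|$. For $\zeta\in\mathbb C$, set
$$G_\zeta=-\frac1h\,\partial_x(h\,\partial_x)+\zeta^2q^2 .$$

**Proposition 3.1.** *Let $0<\theta<\pi/2$, with $\theta\le\pi/4$ if $\gamma>1$. There are $R_0\ge1$ and a bounded holomorphic map*
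$$\Sigma=\{\operatorname{Re}\zeta>R_0,\ |\arg\zeta|<\theta\}\ \longrightarrow\ C([0,T];H),\qquad\zeta\mapsto w_\zeta,$$
*with the following properties. For real $\xi>R_0$, the function $w_\xi$ is a real smooth solution of $\partial_tw+G_\xi w=0$ in $(0,T)\times I$, and*
$$\sup_{\xi>R_0}\ \sup_{0\le t\le T}\|e^{\xi\phi}w_\xi(t)\|<\infty,\tag{5}$$
$$\|w_\xi(T)\|\ge e^{-\kappa T\xi-o(\xi)}\quad\text{as }\xi\to+\infty .\tag{6}$$

In this section, constants may depend on $\theta$ and $T$, but not on $\zeta$.

### 3.1 The case $\gamma=1$: a contraction

Here $\phi'=q$. Since the zero of $q$ is simple, $(\kappa-q')/q$ is smooth on $\overline I$. Set
$$p(x)=\exp\int_0^x\frac{\kappa-q'}{q},\qquad a=\sqrt{p/h},\qquad W=-\frac{(ha')'}{ha}.$$
These functions are real, smooth on $\overline I$ and independent of $\zeta$, and $(qp)'=\kappa p$. Put
$$v_\zeta=a\,e^{-\zeta\phi},\qquad \rho_\zeta=h\,v_\zeta^2=p\,e^{-2\zeta\phi}.$$
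Differentiating gives
$$G_\zeta v_\zeta=\Big(\zeta\,\frac{(qp)'}{p}+W\Big)v_\zeta=(\kappa\zeta+W)\,v_\zeta,\qquad G_\zeta(v_\zeta b)=b\,G_\zeta v_\zeta-v_\zeta\,\frac{(\rho_\zeta b')'}{\rho_\zeta}.$$
Hence $G_\zeta(v_\zeta b)=(\kappa\zeta+\nu)\,v_\zeta b$ as soon as
$$(\rho_\zeta b')'=(W-\nu)\,b\,\rho_\zeta .\tag{7}$$
We solve (7) with $b$ close to $1$ and $\nu\in\mathbb C$ bounded.

*Choice of $\nu$.* Write $\zeta=|\zeta|e^{i\alpha}$ and substitute $x=s|\zeta|^{-1/2}$. We have $2\phi(x)\sim\kappa x^2$ at $0$ and $\phi\ge cx^2$ on $I$. By dominated convergence, uniformly in $|\alpha|\le\theta$ as $|\zeta|\to\infty$,
$$|\zeta|^{1/2}\int_I\rho_\zeta=\int_{\mathbb R}e^{-\kappa e^{i\alpha}s^2}ds+o(1)=\sqrt{\frac\pi\kappa}\,e^{-i\alpha/2}+o(1),\qquad |\zeta|^{1/2}\int_I|\rho_\zeta|\le C .$$
So there is $\eta\in(0,\frac12]$ such that $|\int_I\rho_\zeta|\ge2\eta\int_I|\rho_\zeta|$ on $\Sigma$, for all large $R_0$. On the ball
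$$\mathcal X=\{b\in C(\overline I;\mathbb C):\|b-1\|_\infty\le\eta\}$$
we then have $|\int_Ib\rho_\zeta|\ge\eta\int_I|\rho_\zeta|$. It follows that the maps
$$\nu_\zeta(b)=\frac{\int_IWb\,\rho_\zeta}{\int_Ib\,\rho_\zeta},\qquad N_\zeta(b)=\big(W-\nu_\zeta(b)\big)\,b$$
are bounded and Lipschitz on $\mathcal X$, uniformly in $\zeta\in\Sigma$. By construction,
$$\int_IN_\zeta(b)\,\rho_\zeta=0 .\tag{8}$$

*The fixed point.* For $s\ne0$, let $\ell(s)$ be the endpoint of $I$ that has the sign of $s$. Define a linear operator on $C(\overline I;\mathbb C)$ by
$$A_\zeta F(x)=\int_0^x\frac1{\rho_\zeta(s)}\int_{\ell(s)}^sF(\sigma)\rho_\zeta(\sigma)\,d\sigma\,ds .$$
Its norm is at most
$$\frac{\max p}{\min p}\iint_{\{(s,\sigma)\in I^2:\ s\sigma>0,\ |s|<|\sigma|\}}e^{-2\operatorname{Re}\zeta\,(\phi(\sigma)-\phi(s))}\,d\sigma\,ds .$$
Since $\phi(\sigma)>\phi(s)$ on the domain of integration, this tends to $0$ as $\operatorname{Re}\zeta\to\infty$. For $R_0$ large and every $\zeta\in\Sigma$, the map
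$$b\mapsto1+A_\zeta N_\zeta(b)$$
is therefore a $\frac12$-contraction of $\mathcal X$ into itself. Let $b_\zeta$ be its fixed point. The iterates starting from $1$ are holomorphic in $\zeta$, are real for real $\zeta$, and converge uniformly on $\Sigma$. So $b_\zeta$ is holomorphic in $\zeta$ and real for real $\zeta$.

By (8), the inner integral in $A_\zeta N_\zeta(b_\zeta)$ has the same value for either endpoint of $I$. Thus $b_\zeta\in C^1(\overline I)$, and
$$\rho_\zeta(x)\,b_\zeta'(x)=\int_{-L_-}^xN_\zeta(b_\zeta)\,\rho_\zeta\qquad\text{for all }x\in\overline I .$$
This gives (7) with $\nu=\nu_\zeta(b_\zeta)$, and shows that $b_\zeta$ is smooth.

*Conclusion.* The function
$$w_\zeta(t,x)=e^{-(\kappa\zeta+\nu_\zeta(b_\zeta))t}\,a(x)\,e^{-\zeta\phi(x)}\,b_\zeta(x)$$
solves $\partial_tw+G_\zeta w=0$, is holomorphic in $\zeta$, and is real for real $\zeta$. Since $\nu_\zeta(b_\zeta)$ is bounded and $\frac12\le|b_\zeta|\le\frac32$,
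$$|w_\zeta(t,x)|\asymp e^{-(\kappa t+\phi(x))\operatorname{Re}\zeta}\qquad\text{for }\zeta\in\Sigma,\ t\in[0,T],\ x\in I .$$
Boundedness and (5) follow. By (4), we also get $\|w_\xi(T)\|\ge c\,\xi^{-1/4}e^{-\kappa T\xi}$, which is (6). ∎

### 3.2 The case $\gamma>1$: an energy identity

Realize $G_0$ in $H$ with Neumann conditions. It is self-adjoint and nonnegative, with form domain $H^1(I)$, and $G_\zeta=G_0+\zeta^2q^2$ is a bounded perturbation of it. Take $R_0=1$ and
$$w_\zeta(t)=e^{-tG_\zeta}v_\zeta,\qquad v_\zeta=e^{-\zeta\phi}.$$
The Dyson series shows that $\zeta\mapsto w_\zeta\in C([0,T];H)$ is entire. On $\Sigma$ we have $\operatorname{Re}\zeta^2\ge0$, so $G_\zeta$ is accretive and $\|w_\zeta(t)\|\le\|v_\zeta\|\le\|1\|$.

Let $\xi>1$. Then $w_\xi$ is real, and it is smooth in $(0,T)\times I$ by parabolic regularity. Set $b=e^{\xi\phi}w_\xi$ and test the equation against $e^{\xi\phi}b\in H^1(I)$. Since $\phi'^2=q^2$, we obtain for $t>0$
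$$\frac12\frac d{dt}\|b\|^2=-\int_I\big[(b'-\xi\phi'b)(b'+\xi\phi'b)+\xi^2q^2b^2\big]h\,dx=-\|b'\|^2\le0 .$$
As $b=1$ at $t=0$, this proves (5).

Next, (4) and scaling give $\|v_\xi\|^2\asymp\xi^{-1/(\gamma+1)}$ and $\|qv_\xi\|^2\asymp\xi^{-(2\gamma+1)/(\gamma+1)}$. The spectral probability measure of $G_\xi$ associated with $v_\xi/\|v_\xi\|$ thus has mean
$$E_\xi=\frac{\|v_\xi'\|^2+\xi^2\|qv_\xi\|^2}{\|v_\xi\|^2}=\frac{2\xi^2\|qv_\xi\|^2}{\|v_\xi\|^2}\le C\xi^{2/(\gamma+1)}=o(\xi).$$
Jensen's inequality gives $\|w_\xi(T)\|\ge e^{-TE_\xi}\|v_\xi\|=e^{-o(\xi)}$. This is (6), because $\kappa=0$. ∎

## 4 The Grushin equation on a rectangle

We now prove Theorem 2.1, for all $\gamma\ge1$ at once.

### 4.1 Construction of the solutions

Let $B=-\partial_y(r^2\partial_y)$ on $J$, with Dirichlet conditions. Let $(e_n)$ be a real orthonormal basis of $L^2(J)$ with $Be_n=\xi_n^2e_n$ and $0<\xi_n\to\infty$. Choose compact intervals of positive length $J_0\subset\operatorname{Int}J_1$ and $J_1\subset J$, and expand
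$$\psi=\mathbf 1_{J_0}=\sum_n\psi_ne_n .$$
Since $\psi$ belongs to $L^2(J)$ but not to $H_0^1(J)$,
$$\sum_n\psi_n^2<\infty,\qquad\sum_n\xi_n^2\psi_n^2=\infty .\tag{9}$$

The function
$$U(s)=\cos(s\sqrt B)\,\psi=\sum_n\cos(s\xi_n)\,\psi_ne_n$$
solves the wave equation $\partial_s^2U=\partial_y(r^2\partial_yU)$ with data $(\psi,0)$. We use the classical finite speed of propagation: for $\psi\in L^2(J)$, the support of $\cos(s\sqrt B)\psi$ lies within distance $|s|\max r$ of the support of $\psi$ (see [5]; for $r\equiv1$ this is d'Alembert's formula). Hence there is $\delta>0$ such that
$$U(s)=0\ \text{ on }J\setminus J_1\quad\text{for }0\le s\le\delta .\tag{10}$$

Choose $\tau$, and an angle $\theta$ allowed in Proposition 3.1, such that
$$\kappa T<\tau<D,\qquad\tau\cos\theta<\delta\sin\theta .\tag{11}$$
If $\gamma=1$, fix $\tau$ first and take $\theta$ close to $\pi/2$. If $\gamma>1$, take $\theta=\pi/4$ and $0<\tau<\min(\delta,D)$. Then fix $\tau'\in(\tau,D)$ and $\beta\in(1,\frac\pi{2\theta})$. The set
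$$K=\{x\in I:\phi(x)\le\tau'\}\times J_1$$
is compact in $\Omega$.

Let $w_\zeta$ and $R_0$ be given by Proposition 3.1, and put $R=R_0+1$. The closed sector $S=\{R+\sigma e^{i\alpha}:\sigma\ge0,\ |\alpha|\le\theta\}$ lies in $\Sigma$. For $\varepsilon>0$ and $t\in[0,T]$, define the $H$-valued function
$$M_\varepsilon(t,\zeta)=(\zeta-R)\,e^{\tau\zeta-\varepsilon\zeta^\beta}\,w_\zeta(t)\quad(\zeta\in S),\qquad M_\varepsilon(t,\xi)=0\quad(0\le\xi<R),$$
where $\zeta^\beta$ is the principal power. From now on, constants are independent of $\varepsilon$ and $t$. On $S$,
$$\|M_\varepsilon(t,\zeta)\|\le C\,|\zeta-R|\,e^{\tau\operatorname{Re}\zeta}\,e^{-\varepsilon\cos(\beta\theta)|\zeta|^\beta},\qquad\text{with }\cos(\beta\theta)>0 .\tag{12}$$
Finally, set
$$g_\varepsilon(t)=\sum_n\psi_n\,M_\varepsilon(t,\xi_n)\otimes e_n .\tag{13}$$
For each $\varepsilon$, this orthogonal series converges in $C([0,T];L^2(\Omega))$, by (9) and (12). By (1), each of its terms is a real smooth solution of $\partial_tg=\Delta g$ in $(0,T)\times\Omega$.

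### 4.2 Proof of Theorem 2.1

*Step 1: blow-up at time $T$.* Since $\tau>\kappa T$, (6) gives $e^{\tau\xi}\|w_\xi(T)\|\ge1$ for large $\xi$. By monotone convergence and (9),
$$\lim_{\varepsilon\to0}\|g_\varepsilon(T)\|_{L^2(\Omega)}^2=\sum_{\xi_n>R}(\xi_n-R)^2\,\psi_n^2\,e^{2\tau\xi_n}\|w_{\xi_n}(T)\|^2=\infty .$$

*Step 2: bound where $\phi(x)>\tau'$.* By (5), for all $\xi\ge0$,
$$\|\mathbf 1_{\{\phi>\tau'\}}M_\varepsilon(t,\xi)\|\le C\xi\,e^{-(\tau'-\tau)\xi}\le C .$$
Parseval's identity in $y$ gives $\|g_\varepsilon(t)\|_{L^2(\{\phi>\tau'\}\times J)}\le C$.

*Step 3: bound where $y\notin J_1$.* Consider the cosine transform
$$\widehat M_\varepsilon(t,s)=\int_0^\infty M_\varepsilon(t,\xi)\cos(s\xi)\,d\xi=\frac12\sum_\pm\int_R^\infty M_\varepsilon(t,\xi)\,e^{\pm is\xi}\,d\xi .$$
By (12) and $\beta>1$, the integrands decay faster than any exponential in $S$. Cauchy's theorem lets us move the integral with sign $\pm$ to the ray $\zeta=R+\sigma e^{\pm i\theta}$, $\sigma\ge0$. On this ray we bound the last factor of (12) by $1$. For $s\ge\delta$, using (11), we get
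$$\|\widehat M_\varepsilon(t,s)\|\le C\int_0^\infty\sigma\,e^{-\sigma(s\sin\theta-\tau\cos\theta)}\,d\sigma=\frac C{(s\sin\theta-\tau\cos\theta)^2}\le\frac{C'}{s^2}.\tag{14}$$

Both $M_\varepsilon(t,\cdot)$ and $\widehat M_\varepsilon(t,\cdot)$ are thus continuous and integrable on $[0,\infty)$. Fourier inversion gives $M_\varepsilon(t,\xi)=\frac2\pi\int_0^\infty\widehat M_\varepsilon(t,s)\cos(s\xi)\,ds$ for every $\xi\ge0$. Therefore
$$g_\varepsilon(t)=\frac2\pi\int_0^\infty\widehat M_\varepsilon(t,s)\otimes U(s)\,ds .$$
Indeed, the integral converges in $L^2(\Omega)$ because $\|U(s)\|_{L^2(J)}\le\|\psi\|_{L^2(J)}$, and both sides have the same coefficient on each $e_n$. By (10), only $s\ge\delta$ contributes on $I\times(J\setminus J_1)$. So (14) yields
$$\|g_\varepsilon(t)\|_{L^2(I\times(J\setminus J_1))}\le C\int_\delta^\infty\frac{ds}{s^2}=\frac C\delta .$$

*Conclusion.* The regions of Steps 2 and 3 cover $\Omega\setminus K$, so $\|g_\varepsilon(t)\|_{L^2(\Omega\setminus K)}\le C$. By Step 1, $\|g_\varepsilon(T)\|_{L^2(K)}\to\infty$. For the $k$-th function of the theorem, take $\varepsilon=1/k$ and a partial sum of (13) within distance $1$ of the full sum in $C([0,T];L^2(\Omega))$. ∎

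## 5 Reduction to a local problem and proof of the main result

### 5.1 Proof of Theorem 1.1

Let $\kappa T<D$, and suppose that (2) is null-controllable in time $T$. Take $K$ and $(g_k)$ from Theorem 2.1, and $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $K$.

Fix $f_0\in L^2(K)$, extended by zero to $\mathcal M$, and let $f$ be a solution of (2) with $f(T)=0$. Since $\Omega\cap\omega=\emptyset$, we have in the sense of distributions
$$(\partial_t-\Delta)(\chi f)=F,\qquad F=-2\,\nabla\chi\cdot\nabla f-f\,\Delta\chi .$$
By (3), $F\in L^2((0,T)\times\Omega)$. Moreover, $F$ vanishes on $(0,T)\times K$.

The function $g_k(T-t)$ is a smooth solution of the backward equation, and $\chi f$ has compact support in space. Hence, with scalar products in $L^2(\Omega)$,
$$\frac d{dt}\langle\chi f(t),g_k(T-t)\rangle=\langle F(t),g_k(T-t)\rangle\qquad\text{in }\mathcal D'(0,T).$$
The scalar product on the left is continuous on $[0,T]$ and vanishes at $t=T$. Integrating gives
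$$|\langle f_0,g_k(T)\rangle|\le\sqrt T\,\|F\|_{L^2((0,T)\times\Omega)}\ \sup_{0\le t\le T}\|g_k(t)\|_{L^2(\Omega\setminus K)} .$$
The right-hand side is bounded in $k$. This holds for every $f_0\in L^2(K)$, so $(g_k(T))$ is bounded in $L^2(K)$ by the Banach–Steinhaus theorem. This contradicts Theorem 2.1. ∎

### 5.2 Proof of Corollary 1.2

In either situation, choose a small open interval $J\subset\Omega_y$. The rectangle $(-L,L)\times J\subset\mathcal U$ satisfies A1–A3, and Theorem 1.1 applies with $L_\pm=L$. ∎

## 6 Applications, comments, and open problems

**Complement of a rectangle.** Theorem 1.1 does not require $\mathcal M$ to be complete, so $\mathcal M$ may be any open subset of $\mathbb R^2$, with Dirichlet conditions. For $\partial_x^2+x^{2\gamma}\partial_y^2$ on $(-1,1)\times(0,\pi)$ with an integer $\gamma\ge2$, null-controllability fails in every time as soon as $\overline\omega$ misses one point of $\{0\}\times(0,\pi)$. This includes the complement of a horizontal strip, the case raised in [17, Section 6].

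**The Grushin sphere.** With latitude $x$ and longitude $y$, we have $h=\cos x$, $q=\tan x$ and $r=1$. If $\omega$ avoids $(-L,L)\times J$ for some $L<\pi/2$ and some interval of longitudes $J$, however short, then $T(\omega)\ge\ln(1/\cos L)$. This is the lower bound obtained in [16] for controls supported on crowns.

**Limits of the method.** We prove no upper bound on $T(\omega)$, and for $\gamma=1$ we say nothing about the time $T=D/q'(0)$. The separation of variables in A2–A3 is used in (13). For a general frame $\partial_x,\ \tilde q(x,y)\partial_y$, the results of [4] apply under analytic or Gevrey assumptions. Our argument does not reach the case where $\tilde q$ is merely smooth.
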